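# The price of guillotine constraints in strip packing: a lower bound of 3/2 that is tight for skewed items

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much material guillotine constraints can cost in strip packing with items of fixed orientation. We first construct instances on which the best guillotine pattern is higher than the best unrestricted pattern by a factor arbitrarily close to 3/2. We then prove that 3/2 is the exact worst case for two classes. In the first, every item is wider than half the strip or higher than half the optimum. In the second, every item is small in at least one direction, and the value 3/2 is obtained as the smallness threshold tends to zero. For arbitrary instances, we prove that the factor is at most $2-10^{-9}$, so the bound 2 given by Steinberg's theorem is not tight. The exact value for arbitrary instances remains open.

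*Keywords:* Cutting stock; Strip packing; Guillotine pattern; Worst-case analysis

## 1. Introduction

Machines that cut glass, wood, paper or metal can often make only guillotine cuts, which cross the current piece from one side to the other. This restriction excludes some layouts and may therefore waste material. We measure this waste in the strip packing problem, where rectangular items are cut from a strip of given width and the height used is minimized.

Ben Messaoud et al. [2] characterized guillotine patterns through the projections of their items and derived an exact model of guillotine strip packing. They also proposed to correct non-guillotine patterns into guillotine ones, and to convert unrestricted heuristics into guillotine heuristics. What such a correction can guarantee is determined by

$$\rho=\sup_I \frac{G(I)}{\mathrm{OPT}(I)},$$

where $G(I)$ and $\mathrm{OPT}(I)$ are the minimum heights for instance $I$ with and without guillotine constraints.

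The loss is negligible when all items are very low compared with the optimum, by the results of Kenyon and Rémila [8] and Seiden and Woeginger [12]. In general, Steinberg's algorithm [13] gives $\rho\le2$, and a folklore pinwheel of four items gives $\rho\ge4/3$. We know of no better published bounds. The algorithms of Harren et al. [6] and Jansen and Rau [7] have smaller ratios than Steinberg's, but they do not guarantee guillotine patterns. Those of Khan et al. [9] produce guillotine patterns, but they are compared with $G$ and not with OPT.

For identical stock sheets, Bansal and Khan [1] conjectured that the asymptotic analogue of $\rho$ equals 4/3. Khan and Sharma [11] proved this for *skewed* items, that is, items that are small in at least one direction.

We show that the strip behaves differently.

- We have $\rho\ge3/2$ (Theorem 1).
- If every item is wider than half the strip or higher than $\mathrm{OPT}/2$, then $G\le\frac32\mathrm{OPT}$, and this is best possible (Theorem 2).
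- For skewed items, the worst-case ratio tends to exactly 3/2 as the smallness threshold tends to zero (Theorem 3).
- For arbitrary items, $\rho\le2-10^{-9}$ (Theorem 4).

The last improvement is only qualitative, and we do not determine $\rho$ in general.

Section 2 fixes the notation and proves two lemmas on guillotine patterns. The lower bound is given in Section 3, the matching upper bounds in Section 4, and the general upper bound in Section 5.

## 2. Definitions and notations

An instance consists of a strip of width $W$ and a finite set of items. Item $i$ has width $w_i\in(0,W]$ and height $h_i>0$, and it cannot be rotated. For a set $X$ of items, $w(X)$ is the total width, $a(X)$ the total area, and $h(X)$ the *largest* height, with $h(\emptyset)=0$.

**Definition 1.** A *pattern* is an axis-parallel placement of the items in the strip with disjoint interiors. It is a *guillotine pattern* if it has at most one item, or if some horizontal or vertical line that avoids the interiors of all items divides it into two nonempty guillotine patterns.

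A guillotine pattern remains one if items are deleted, or if an item is replaced by a guillotine pattern that fits inside it.

Fix a sequence of cuts for a guillotine pattern. Two items are *parallel* if the cut that separates them is vertical, and *in series* if it is horizontal. Part 3 of the next lemma is the familiar obstruction for cographs [3]. It is the counterpart, for a fixed cutting sequence, of the connectivity condition in [2, Theorem 1].

**Lemma 1.** *In a guillotine pattern of height $H$:*

1. *pairwise parallel items have total width at most $W$;*
2. *items that are pairwise in series have total height at most $H$;*
3. *there are no four items $a,b,c,d$ whose parallel pairs are exactly $ab$, $bc$ and $cd$.*

**Proof.** Parallel items have horizontal projections with disjoint interiors, and likewise for items in series and vertical projections. This gives 1 and 2.

For 3, the first cut that splits the four items divides them into two groups, and all pairs across the groups are of the same kind. However, the parallel pairs form the path $a,b,c,d$, and the other pairs form the path $c,a,d,b$. Both paths have an edge across the groups, a contradiction. □

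All our upper bounds use the following arrangement. It occurs in Steinberg's algorithm [13] and is now called an L-packing (see, e.g., [10]).

**Lemma 2.** *Consider rectangles called rows, each of width at most $W$, with total height at most $H$. Let $p(s)$ be the total height of the rows wider than $W-s$. Consider also rectangles called columns, with heights $h_1\ge h_2\ge\cdots$ and total width at most $W$. Let $s_j$ be the total width of the first $j$ columns. If $h_j+p(s_j)\le H$ for every $j$, then all these rectangles have a guillotine pattern of height at most $H$.*

**Proof.** Stack the rows in the bottom left corner by nonincreasing width. Hang the columns from height $H$, in their order, from right to left. The rows that reach horizontally into column $j$ are those wider than $W-s_j$. They end at height $p(s_j)\le H-h_j$, so there is no overlap.

Consider the lowest row and the rightmost column. If the row lies entirely below the level of the bottom of the column, the line along its top crosses nothing, because this column is the highest. Otherwise the row lies to the left of the column. The line along the left side of the column then crosses nothing, because this row is the widest. Cut off the row or the column and repeat. □

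## 3. A lower bound of 3/2

In this section, we build patterns for which every correction is expensive, even if all items may be moved.

Let $k\ge1$ and $W\ge2^{k+2}$. The instance $I_k$ is described in Table 1. The items $P_i$ are called *pillars* and the others *bars*.

**Table 1.** The instance $I_k$ and a pattern of height $2k+1$ (here $1\le i\le k$).

| Item | Width | Height | Bottom left corner |
|---|---|---|---|
| $P_0$ | $1$ | $k+1$ | $(W-1,\ k)$ |
| $P_i$ | $2^i$ | $2k+1-i$ | $(2^i-2,\ 0)$ |
| $D_i$ | $W-2^i+1$ | $1$ | $(2^i-2,\ 2k+1-i)$ |
| $E_i$ | $W-2^{k+1}+2$ | $1$ | $(2^{k+1}-2,\ i-1)$ |

**Theorem 1.** *We have $\mathrm{OPT}(I_k)=2k+1$ and $G(I_k)=3k+1$. Consequently, $\rho\ge3/2$.*

**Proof.** In Table 1, the pillars $P_1,\dots,P_k$ form a descending staircase. Bar $D_i$ rests on $P_i$ and ends at abscissa $W-1$. The bars $E_i$ are stacked to the right of the staircase, and $P_0$ stands on them at the right edge. This is a pattern of height $2k+1$. It is optimal because $D_1$ and $P_1$ cannot be side by side.

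Now consider any guillotine pattern and fix its cutting sequence. Lemma 1(1) gives three facts.

- (a) Any two bars are in series, since each is wider than $W/2$.
- (b) If $1\le m\le i\le k$, then $D_m$ and $P_i$ are in series.
- (c) If the pillars are pairwise parallel, no bar is parallel to all of them, since their total width is $2^{k+1}-1$.

In each of three cases, we find items that are pairwise in series and have total height at least $3k+1$.

*Case 1: $P_i$ and $P_j$ are in series for some $1\le i<j\le k$.* The items $D_1,\dots,D_i,P_i,P_j$ are pairwise in series. Their total height is at least $i+(2k+1-i)+(k+1)=3k+2$.

*Case 2: $P_1,\dots,P_k$ are pairwise parallel, and $P_0$ is in series with one of them.* Let $i\ge1$ be the least index such that $P_0$ and $P_i$ are in series, and let $1\le m<i$. If $D_m$ were parallel to $P_0$, then by (b) the items $D_m,P_0,P_m,P_i$ would contradict Lemma 1(3). Hence $D_1,\dots,D_{i-1},P_0,P_i$ are pairwise in series. Their total height is
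$$(i-1)+(k+1)+(2k+1-i)=3k+1.$$

*Case 3: all pillars are pairwise parallel.* Associate with each bar the set of pillars parallel to it. These sets are nested. Indeed, suppose that pillar $P$ is parallel to bar $X$ but not to bar $Y$, while pillar $Q$ is parallel to $Y$ but not to $X$. Then $X,P,Q,Y$ contradict Lemma 1(3).

By (c), the largest of these sets misses some pillar. This pillar is in series with all $2k$ bars, which gives total height at least $2k+(k+1)$.

Thus $G(I_k)\ge3k+1$. For the converse, apply Lemma 2 with the bars as rows and $P_1,\dots,P_k,P_0$ as columns. The quantity $h_j+p(s_j)$ equals $2k+1$ for the first $k$ columns and $3k+1$ for the last. □

**Corollary 1.** *For every $\delta>0$, there is a pattern of height $H$ that becomes a guillotine pattern when a single item of area at most $\delta WH$ is deleted, although every guillotine pattern of all its items has height at least $(3/2-\delta)H$.*

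**Proof.** Take Table 1 with $k$ large. Once $P_0$ is deleted, the items can be cut off in the order $D_1,P_1,\dots,D_k,P_k,E_1,\dots,E_k$. □

**Example 1.** The case $k=1$ is the pinwheel with ratio 4/3. Fig. 1 shows the case $k=2$, with $W=10$ and with $E_1,E_2$ merged. The six items have sizes $2\times4$, $4\times3$, $1\times3$, $9\times1$, $7\times1$ and $4\times2$. No two bars fit side by side, so facts (a)–(c) still hold. The items fit in height 5, whereas guillotine cuts require height 7.

```
d d d d d d d d d c
a a e e e e e e e c
a a b b b b . . . c
a a b b b b f f f f
a a b b b b f f f f
```

Fig. 1. Six items for which guillotine constraints cost 40%.

The lower bound also holds when rotation by 90° is allowed. After all heights are multiplied by $W+1$, no rotated item fits in the strip.

## 4. Two classes for which 3/2 is exact

In the proofs that follow, we scale the axes so that $W=\mathrm{OPT}=1$ and fix an optimal pattern. Vertical projections of items are taken half-open, so every horizontal line meets items of total width at most 1.

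An item is *wide* if its width exceeds 1/2, and *narrow* otherwise. It is *tall* if its height exceeds 1/2.

### 4.1. Wide and tall items

Let $R$ be any subset of the instance. Denote its set of narrow items by $N_R$, number them by nonincreasing height, and put $s_j=w_1+\dots+w_j$. Let $p_R$ be the total height of the wide items of $R$, and $p_R(s)$ the total height of those among them that are wider than $1-s$. Define

$$L(R)=\max\Big\{p_R,\ \max_{j\in N_R}\big(h_j+p_R(s_j)\big)\Big\}.$$

By Lemma 2,

$$G(R)\le L(R)\quad\text{whenever } w(N_R)\le1. \tag{1}$$

**Lemma 3.** *The tall items have total width at most 1. For every $R$ and every $j\in N_R$,*
$$p_R\le1,\qquad p_R(s_j)+2h_j\le2,\qquad L(R)\le1+p_R/2\le3/2.$$

**Proof.** All tall items meet the line at height 1/2. No line meets two wide items, so $p_R\le1$. This also proves the second inequality when $h_j\le1/2$.

If $h_j>1/2$, items $1,\dots,j$ all meet every line at a height in $(1-h_j,h_j)$. No wide item of width greater than $1-s_j$ meets such a line. Hence $p_R(s_j)\le2-2h_j$.

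The bound on $L(R)$ follows from the first two inequalities. □

**Theorem 2.** *If every item has width greater than $W/2$ or height greater than $\mathrm{OPT}/2$, then $G\le\frac32\mathrm{OPT}$. The constant is best possible for this class.*

**Proof.** All narrow items are tall, so (1) and Lemma 3 apply to the whole instance. The instances $I_k$ belong to the class. □

### 4.2. Skewed items

Gálvez et al. [5] gave a $(3/2+\varepsilon)$-approximation for skewed items without requiring guillotine cuts. The proof below shares with their work the idea of sorting slices of an optimal pattern and using the additional half of the height for vertical items. Its first step uses the linear grouping technique of [4,8].

**Theorem 3.** *Let $\varepsilon=1/q$, where $q\ge8$ is an integer. If every item has width at most $\varepsilon^2W$ or height at most $\varepsilon^4\mathrm{OPT}$, then*
$$G\le(3/2+13\varepsilon)\,\mathrm{OPT}.$$
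*For each such $\varepsilon$, the supremum of $G/\mathrm{OPT}$ over this class is at least 3/2.*

**Proof.** The instance $I_k$ belongs to the class when $k$ and $W$ are large enough, which gives the second statement.

Call an item *thin* if its width is at most $\varepsilon^2$, and *flat* otherwise. Flat items have height at most $\varepsilon^4$. Let $f(y)$ be the total width of the flat items that meet the line at height $y$. For $s\in[0,1]$, let $m(s)$ be the measure of
$$\{y\in[0,1): f(y)\le1-s\}.$$
The function $m$ is nonincreasing, $m(0)=1$, and

$$\int_0^1m(s)\,ds=\int_0^1(1-f(y))\,dy\ \ge\ a(\text{thin items}). \tag{2}$$

We build rows from the flat items and columns from the thin items, and then apply Lemma 2.

*Step 1: the rows.* Form an auxiliary stack of the flat items by nonincreasing width. Its height $\Lambda$ is at most $q^2$. For each $j\ge0$ with $j\varepsilon<\Lambda$, let $\omega_j$ be the width of the stack at height $j\varepsilon$. *Class $j$* consists of the items whose bottom lies in $[j\varepsilon,(j+1)\varepsilon)$. Their widths are at most $\omega_j$.

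For each such $j\ge1$, give label $j$ to the part of the stack in $[(j-1)\varepsilon,j\varepsilon)$. This part has width at least $\omega_j$. Carry the labels back to the corresponding slices of the items in the optimal pattern. The line at height $y$ then meets some number $c_j(y)$ of slices with label $j$, and

$$\sum_jc_j(y)\,\omega_j\le f(y),\qquad\int_0^1c_j(y)\,dy=\varepsilon .$$

Partition $[0,1)$ into sets $Y_1,\dots,Y_q$ of measure $\varepsilon$, so that every value of $f$ on $Y_i$ is at least every value on $Y_{i+1}$. Let $f_i$ be the maximum of $f$ on $Y_i$. Introduce a variable $x_{i,c}\ge0$ for each $i$ and each nonnegative integer vector $c$ with $\sum_jc_j\omega_j\le f_i$. Consider the equations

$$\sum_cx_{i,c}=\varepsilon\quad\text{for every } i,\qquad\sum_{i,c}c_jx_{i,c}=\varepsilon\quad\text{for every label } j.$$

The measures of the sets $\{y\in Y_i:c(y)=c\}$ form a solution. There is therefore a basic solution, with at most $q+q^3\le2q^3$ positive variables.

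For each positive variable, make a row of width $f_i$ and height $x_{i,c}+\varepsilon^4$. It contains, side by side, $c_j$ slots of width $\omega_j$ for each label $j$. Rows of width zero are omitted.

Divide $[j\varepsilon,(j+1)\varepsilon)$ into intervals, one for each slot of label $j$, of length equal to the corresponding $x_{i,c}$. Stack in each slot the items whose bottom in the auxiliary stack lies in its interval. They fit, since their total height exceeds the length of the interval by at most $\varepsilon^4$. Finally, stack class 0 in one further row, of width 1 and height at most $2\varepsilon$.

The rows have total height at most $1+2q^3\varepsilon^4+2\varepsilon=1+4\varepsilon$. If $f_i>1-s$, then $f>1-s$ on $Y_1,\dots,Y_{i-1}$, so $i\varepsilon\le1-m(s)+\varepsilon$. The rows wider than $1-s$ therefore have total height

$$p(s)\le1-m(s)+5\varepsilon. \tag{3}$$

*Step 2: the columns.* Number the tall items, which are all thin, by nonincreasing height. Append dummy items of height 0 and width at most $\varepsilon^2$ until the total width is exactly 1. Put $s_i=w_1+\dots+w_i$, $m_i=m(s_i)$ and $m_0=1$.

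If item $i$ is tall, then $f\le1-s_i$ on $(1-h_i,h_i)$, so $m_i\ge2h_i-1$. Consequently,

$$h_i\le m_i+1/2\quad\text{for every } i. \tag{4}$$

Let $T$ be the set of thin items that are not tall. We have
$$\int_0^1m\ \le\ \sum_iw_im_{i-1}\ \le\ \sum_iw_im_i+\varepsilon^2,$$
so (2) gives

$$\sum_iw_i(m_i-h_i)\ge a(T)-\varepsilon^2. \tag{5}$$

Group the indices according to the pair $(\lfloor m_i/\varepsilon\rfloor,\lfloor h_i/\varepsilon\rfloor)$. Both entries are nonincreasing, so there are at most $2q+1$ groups, each made of consecutive indices.

Consider a group of total width $u$, with smallest $m_i$ equal to $m^-$ and largest $h_i$ equal to $h^+$. Give it a column of width $u$ and height $m^-+1/2+8\varepsilon$. By (4), its items fit side by side at the top of the column. They leave a free box of width $u$ and height $g+1/2$, where $g=m^--h^++8\varepsilon$. For every $i$ in the group,

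$$m_i-h_i+6\varepsilon\le g\le2. \tag{6}$$

Fill the boxes with $g>0$ one after another, taking the items of $T$ by nonincreasing width. Put each item on the current stack if it fits. Otherwise start a new stack next to it, or pass to the next box if the remaining width is too small.

Suppose that an item remains at the end. Consider a box with $g>0$ that received $r$ stacks. Let $v_1,\dots,v_r$ be the widths of their first items, and $v_{r+1}$ the width of the item that the box rejected. Then $v_1+\dots+v_{r+1}>u$, and every stack is higher than $g$. The box thus contains area at least

$$g(v_2+\dots+v_{r+1})\ge g(u-\varepsilon^2)\ge gu-2\varepsilon^2 .$$

The lower bound $gu-2\varepsilon^2$ also holds trivially when $g\le0$. By (5) and (6), the total area placed is at least

$$a(T)-\varepsilon^2+6\varepsilon-2\varepsilon^2(2q+1)=a(T)+2\varepsilon-3\varepsilon^2>a(T).$$

This is impossible, so all of $T$ is placed.

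*Step 3: assembly.* Every row and every column contains a guillotine pattern, and the column heights are nonincreasing. A column that ends at cumulative width $s$ has height $m(s)+1/2+8\varepsilon$. By (3), Lemma 2 applies with $H=3/2+13\varepsilon$. □

## 5. An upper bound below 2 for arbitrary items

This section makes no assumption on the items. We keep the normalization $W=\mathrm{OPT}=1$.

### 5.1. The existing bound

We use the following special case of Steinberg's theorem [13]. His procedures yield guillotine patterns (see [9]).

**Steinberg's theorem.** *Every set $X$ of narrow items has a guillotine pattern of width 1 and height at most $\max\{h(X),2a(X)\}$.*

Wide items can be added as in Steinberg's first procedure. Put $S(R)=p_R+2a(N_R)$.

**Lemma 4.** *For every subset $R$, we have $G(R)\le\max\{L(R),S(R)\}$.*

**Proof.** We may assume $N_R\ne\emptyset$. Let $H$ be the right-hand side and put $v=H-p_R\ge2a(N_R)$. Truncate the heights of the narrow items at $v$. By Steinberg's theorem, they then have a guillotine pattern in a $1\times v$ box.

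The items of truncated height $v$ occupy full vertical strips, of total width $u\le1/2$. Removing these strips and closing the gaps leaves a guillotine pattern of the other narrow items in a $(1-u)\times v$ box.

Now apply Lemma 2. The rows are the wide items. The columns are the removed items, with their true heights, followed by this box. □

### 5.2. Shelves that are more than half full

A *shelf* is a set of narrow items of total width at most 1. A shelf $X$ is *dense* if $2a(X)>1.01\,h(X)$.

**Lemma 5.** *If a set $J$ of narrow items contains no dense shelf, then $a(J)\le0.98\,h(J)$.*

**Proof.** Divide all widths by 1.01 and put $K=1/1.01>0.99$. Items now have width at most $K/2$, shelves are the sets of width at most $K$, and

$$2a(X)\le h(X)\quad\text{for every shelf } X. \tag{7}$$

It suffices to prove $a(J)\le0.97\,h(J)$ in these units. We use induction on $|J|$ and scale the heights so that $h(J)=1$.

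Order $J$ by nonincreasing height and let $F$ be its longest prefix that is a shelf. If $F=J$, we are done by (7). Otherwise let $x$ be the first item of $J'=J\setminus F$, and let $H$ be its height. By (7) and induction, $a(J)\le1/2+0.97H$. We may therefore assume that $H>0.484$.

*Step 1: a minimal set that is too wide.* Choose an inclusion-minimal subset $Z$ of $F\cup\{x\}$ that is not a shelf. It contains $x$ and has at least three items. Let $t$ be its first item, and put

$$X=Z\setminus\{t\},\quad n=|X|\ge2,\quad B=2a(X),\quad\nu=2w(X)-1.$$

Since $X$ is a shelf, $B\le1$ and $\nu<1$. For $l\in X$, inequality (7) applied to $Z\setminus\{l\}$ gives $B-2w_lh_l\le(1-2w_t)h_t\le1-2w_t$. As $w(Z)>0.99$, it follows that

$$\nu>B-2w_lh_l-0.02\quad\text{for every } l\in X. \tag{8}$$

Choosing $l$ of smallest area yields

$$\nu>\frac{n-1}{n}B-0.02. \tag{9}$$

Moreover, $B\ge2w(X)H>KH>0.47$, so $\nu>0$.

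*Step 2: growth of the heights in $X$.* In this step only, number the items of $X$ by nondecreasing height. Let $V_j$ be the width of the first $j$ items and $B_j$ twice their area. By (7), $h_j\ge B_j$. Since $B_j=B_{j-1}+2w_jh_j$, we obtain
$$B_j\ge\frac{B_{j-1}}{1-2w_j}.$$

Let $r\ge2$ be the first index with $V_r>1/2$, and put $\xi=2V_r-1$. Then $B_{r-1}\ge2V_{r-1}H$ and
$$1-2w_r=2V_{r-1}-\xi\le2V_{r-1}(1-\xi).$$
Thus $B_r\ge H/(1-\xi)$, and so $H\le B(1-\xi)\prod_{j>r}(1-2w_j)$. There are at most $n-1$ numbers among $\xi$ and the $2w_j$ with $j>r$, and their sum is $\nu$. The arithmetic–geometric mean inequality gives

$$H\le B\Big(1-\frac{\nu}{n-1}\Big)^{n-1}. \tag{10}$$

Substitute (9) in (10). The resulting bound $B\big(1-B/n+0.02/(n-1)\big)^{n-1}$ is increasing for $B\in[0,1]$. Hence

$$H\le\Big(1-\frac1n+\frac{0.02}{n-1}\Big)^{n-1}.$$

For $n\ge3$, the right-hand side is at most $\frac49e^{0.03}<0.46$, contrary to our assumption. Therefore $n=2$ and $H\le0.52$.

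Put $y=2w_xH$. By (10) and (8) with $l=x$,
$$H\le B(1.02+y-B)\le(1.02+y)^2/4.$$
Thus $y\ge2\sqrt H-1.02$, that is,

$$H-y\le(1-\sqrt H)^2+0.02. \tag{11}$$

*Step 3: the items after $x$.* Let $F'$ be the longest prefix of $J'$ that is a shelf. By (7), $a(F')\le H/2$, which settles the case $F'=J'$.

Otherwise let $z$ be the next item. Applying (7) to $F'$ and to $\{x,z\}$ shows that $F'\setminus\{x\}$ and $z$ each have area at most $(H-y)/2$. Together they have width greater than $K-w_x\ge K/2$, and all their heights are at least $h_z$. Hence $h_z\le2.02(H-y)$. By induction for $J'\setminus F'$ and by (11),

$$a(J')\le\frac H2+1.96\big((1-\sqrt H)^2+0.02\big).$$

The right-hand side is convex in $H$, and it is less than 0.47 at both $H=0.484$ and $H=0.52$. Therefore $a(J)\le1/2+0.47$. □

**Corollary 2.** *Let $b>0$, and let $J$ be a set of narrow items with $h(J)\le b$ and $a(J)\ge0.99b$. Then some $X\subseteq J$ satisfies*
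$$G(X)\le b\quad\text{and}\quad G(X)\le2a(X)-10^{-4}b.$$

**Proof.** Remove dense shelves from $J$ as long as possible. By Lemma 5, they have total area at least $0.01b$. If one of them has area at least $0.01b$, take it as $X$. Otherwise let $X$ be a union of these shelves with area between $0.01b$ and $0.02b$, and stack them.

In both cases the height is at most $b$. It is also at most $2a(X)/1.01\le2a(X)-10^{-4}b$. □

### 5.3. A new bound

**Theorem 4.** *Every instance satisfies $G\le(2-10^{-9})\,\mathrm{OPT}$.*

**Proof.** Put $\gamma=10^{-9}$ and $\eta=10^{-6}$, and suppose that $G(I)>2-\gamma$. Write $N=N_I$, $p=p_I$ and $p(s)=p_I(s)$. Lemmas 3 and 4 give $S(I)>2-\gamma$. On the other hand,
$$S(I)+\sum_{i\text{ wide}}(2w_i-1)h_i=2a(I)\le2.$$
Consequently,

$$2-\gamma<p+2a(N)\le2,\qquad\sum_{i\text{ wide}}(2w_i-1)h_i<\gamma. \tag{12}$$

Consider a subset $R$ with $L(R)>1.001$. Then $L(R)=h_j+p_R(s_j)$ for some $j$, and $p_R(s_j)>10^{-3}$. Every item counted in $p_R(s_j)$ satisfies $2w_i-1>1-2s_j$. So (12) implies $1-2s_j<\eta$, and hence

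$$h_j\le2s_jh_j+\eta. \tag{13}$$

Since $s_jh_j\le a(N_R)$, we get $L(R)\le S(R)+\eta$. By Lemma 4, every subset $R$ therefore satisfies

$$G(R)\le\max\{1.001,\ S(R)+\eta\}. \tag{14}$$

*Step 1: low items have small area.* Let $A(b)$ be the area of the narrow items of height at most $b$. We claim that

$$A(b)<0.99b\quad\text{for } 1/2\le b\le0.998. \tag{15}$$

Otherwise, take the set $X$ of Corollary 2 and stack its pattern on the pattern of $I\setminus X$ given by (14). As $S(I\setminus X)\le2-2a(X)$, the total height is at most
$$\max\{1.999,\ 2-10^{-4}b+\eta\}<2-\gamma,$$
a contradiction.

*Step 2: little area lies above some level.* We find $\ell\in[1/2,\,0.991]$ such that

$$a(N)\ge\ell-\eta\quad\text{and}\quad\sum_{i\in N}w_i\max\{h_i-\ell,0\}\le\eta. \tag{16}$$

Let $F$ be the longest prefix of $N$, by nonincreasing height, with $w(F)\le1$. Put $N'=N\setminus F$ and $L=L(I\setminus N')$. By Lemma 3, $h(N')\le1/2$. Pack $I\setminus N'$ by (1) and $N'$ by Steinberg's theorem. This shows that
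$$L+\max\{h(N'),2a(N')\}>2-\gamma,$$
and we distinguish two cases.

*Case (a): $L+h(N')>2-\gamma$.* Since $L\le1+p/2\le3/2$, we have $p>1-2\gamma$ and $h(N')>1/2-\gamma$. By (12), $|a(N)-1/2|<\gamma$.

The set $F$ and the next item have total width greater than 1, and their heights exceed $1/2-\gamma$. Hence $\sum_{i\in N}w_i\min\{h_i,1/2\}>1/2-\gamma$. For $\ell=1/2$, the sum in (16) is then less than $2\gamma$, so (16) holds.

*Case (b): $L+2a(N')>2-\gamma$.* By (15), $2a(N')<0.99$, so $L>1.009$. Thus $L=h_j+p(s_j)$ for some $j\in F$, and (13) holds for this $j$. By Lemma 3, $h_j\le2-L<0.991$. Put $\ell=\max\{h_j,1/2\}$.

From (12) and the assumption of this case, $p+2a(F)<L+\gamma$. Using (13), we obtain

$$\big(p-p(s_j)\big)+2\big(a(F)-s_jh_j\big)<\eta+\gamma .$$

Both terms on the left are nonnegative. The sum in (16) is at most $a(F)-s_jh_j$, which is less than $\eta$.

Furthermore, $p<p(s_j)+\eta+\gamma\le2-2h_j+\eta+\gamma$ by Lemma 3. Since also $p\le1$, we have $p\le2-2\ell+\eta+\gamma$. By (12), $2a(N)>2\ell-\eta-2\gamma$. This proves (16).

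*Step 3: contradiction.* Put $b=\ell+0.002$. A narrow item higher than $b$ satisfies $h_i\le1\le500(h_i-\ell)$. By (16), these items have total area at most $500\eta$. Since $\ell\ge1/2$,

$$A(b)\ge\ell-501\eta>0.99(\ell+0.002).$$

This contradicts (15). □

## 6. Conclusion

Guillotine constraints can increase the height of an optimal strip packing by almost one half. This happens even when the optimal pattern is a guillotine pattern apart from one item of negligible area. No method for correcting patterns, and no algorithm that returns guillotine patterns, can therefore guarantee a ratio below 3/2 against the unrestricted optimum, whatever its running time.

The factor 3/2 is exact when every item is wide or tall, and it is exact in the limit for skewed items. For arbitrary items we have proved only that
$$3/2\le\rho\le2-10^{-9},$$
and we did not try to optimize the upper constant.

The upper bounds use the optimal pattern only through the vertical positions of its items and the fact that no horizontal line meets total width greater than $W$. They therefore remain valid if OPT is replaced by the optimal makespan of the corresponding parallel jobs, when the machines assigned to a job need not be adjacent.

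We conjecture that $\rho=3/2$. By Theorem 3, an instance that exceeds this ratio by a fixed amount must contain items that are large in both directions.
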